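# ON THE CENTRAL ORDER STATISTICS OF LONG-RANGE DEPENDENT LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

We ask how much of the dependence in a long memory sample survives sorting. We consider linear processes with coefficients decaying like $i^{-\beta}$, $1/2<\beta<1$, an absolutely summable inverse filter, and innovations with four moments and a suitably smooth log-density. The order statistics in a fixed compact interval are shown to be contiguous to those of an i.i.d. sample from a random distribution with $\lfloor 1/(2\beta-1)\rfloor$ parameters. When $1/(2\beta-1)$ is not an integer, we find, up to a constant factor, the least number of i.i.d. laws whose mixture has this property. For $\beta>3/4$, any $o(n)$ consecutive spacings at a fixed quantile agree asymptotically in total variation with their i.i.d. counterparts. For $\beta<3/4$, outside a discrete set of quantile levels, the agreement ends at $n^{4\beta-2}$ spacings, up to an explicit slowly varying factor.

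## 1. Introduction

Let $(\varepsilon_k)_{k\in\mathbb Z}$ be i.i.d. with mean zero, finite variance and density $f_\varepsilon$, and let

$$X_k=\sum_{i=0}^\infty a_i\varepsilon_{k-i},\qquad a_0=1,\qquad a_i\sim i^{-\beta}L(i),\tag{1}$$

where $1/2<\beta<1$ and $L>0$ is slowly varying. Write $F$, $f$ and $\xi_p$ for the distribution function, density and $p$th quantile of $X_0$. A sample $X_1,\dots,X_n$ has empirical distribution function $F_n$, mean $\bar X_n$ and order statistics $X_{(1)}<\dots<X_{(n)}$.

Much is known about $F_n$ in the supremum norm. Dehling and Taqqu [5] found, for Gaussian subordination, that the leading term of $F_n-F$ is a fixed function multiplied by one random variable. Ho and Hsing [8] and Wu [13] obtained expansions of higher order for (1). To describe them, put

$$U_{i,r}=\sum_{0\le j_1<\dots<j_r}\ \prod_{s=1}^r a_{j_s}\varepsilon_{i-j_s},\qquad Y_{n,r}=\frac1n\sum_{i=1}^nU_{i,r},\qquad \rho=\Big\lfloor\frac1{2\beta-1}\Big\rfloor,$$

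and $Y_n=(Y_{n,1},\dots,Y_{n,\rho})$. The expansions approximate $F_n$ by $F_{Y_n}$, where

$$F_\theta=F+\sum_{r=1}^\rho(-1)^r\theta_rF^{(r)},\qquad f_\theta=F_\theta',\qquad\theta\in\mathbb R^\rho.\tag{2}$$

Bahadur representations of sample quantiles were derived from such expansions in [8], by Wu [14] and by Csörgő and Kulik [2].

The errors in these results are much larger than the gap between neighboring observations, so they leave the joint law of the order statistics undetermined. Yet Lemma 17 of [14] shows that, once the contribution of $\bar X_n$ is removed, the number of observations in a sufficiently short interval fluctuates as it would under independence. This suggests a question. *Is a sorted long memory sample just a sorted i.i.d. sample from a random distribution, and if so, how much randomness does that distribution need?*

The closest results known to us compare an unordered sample with a single i.i.d. law. De Bernardini, Gallesco and Popov [4] bound the total variation distance for Markov chains on compact spaces whose transition density is uniformly close to the invariant density. Han and Niles-Weed [7] bound the $\chi^2$ divergence for independent observations with different distributions. Neither setting includes (1).

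We answer the question for the order statistics in a compact interval, under the smoothness and invertibility conditions (3) and (4) below. Their law is contiguous to that of an i.i.d. sample from $F_{Y_n}$. If $1/(2\beta-1)$ is not an integer, a finite mixture of i.i.d. laws can serve the same purpose exactly when its number of components is at least of order

$$\prod_{r=1}^\rho\sqrt n\,\sigma_n^r,\qquad\text{where }\sigma_n=n^{1/2-\beta}L(n).$$

For $\beta\ne3/4$ we also compare the spacings with those of an i.i.d. sample from $F$. We prove contiguity in one direction only, the one that carries statements from independent to dependent data. Extreme order statistics are not treated.

The proofs rest on moving one observation while keeping all the others fixed. By moving it out of the interval under study, we express the conditional intensity of the sorted sample through a sum over a stationary sequence. This sum obeys an expansion of the type in [8, 13], and the entropy inequality of L. Wu [12] turns the expansion into a comparison of laws. Conditional intensities are an established tool for approximating point processes; see [10, 11].

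We write $\|\cdot\|$ for the $\mathcal L^2$ norm, $d_{TV}\in[0,1]$ for total variation distance and $\mathrm{KL}$ for relative entropy. Contiguity $P_n\triangleleft Q_n$ means that $Q_n(B_n)\to0$ implies $P_n(B_n)\to0$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

Section 2 states the results on order statistics and Section 3 those on spacings. Sections 4–6 contain the proofs.

## 2. Central order statistics

We assume that $f_\varepsilon>0$, that $\log f_\varepsilon$ has $\rho+2$ continuous derivatives, and that

$$\mathbb E\varepsilon_0^4+\sum_{k=2}^{\rho+2}\sup_x|(\log f_\varepsilon)^{(k)}(x)|<\infty.\tag{3}$$

Define $b_j$ by the identity of formal power series $\sum_{j\ge0}b_jz^j=1/\sum_{j\ge0}a_jz^j$. We also assume

$$\sum_{j=0}^\infty|b_j|<\infty.\tag{4}$$

Condition (3) holds for normal and logistic innovations, and for Student innovations with more than four degrees of freedom. Condition (4) holds for causal and invertible fractional ARIMA processes with memory parameter $1-\beta$.

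Fix $K=[l,u]$ with $l<u$. Let $P_n$ be the law of $(F_n(x))_{x\in K}$. This function records the order statistics that fall in $K$, together with their ranks. Let $Q_n(G)$ be the corresponding law for an i.i.d. sample from $G$; it depends only on the restriction of $G$ to $K$. For small $\delta>0$ and $|\theta|\le\delta$, the function $F_\theta$ is increasing on $K$ with values in $(0,1)$, so $Q_n(F_\theta)$ is defined. For $|\theta|>\delta$ we set $Q_n(F_\theta)=Q_n(F)$.

**THEOREM 1.** *Assume (3) and (4). Then $P_n\triangleleft\mathbb E\,Q_n(F_{Y_n})$. More generally, $P_n\triangleleft\mathbb E\,Q_n(G_n)$ whenever $G_n$ are random distribution functions, defined on the same space as $(\varepsilon_k)$ and continuously differentiable on $K$, such that*

$$\sup_{K}\big(|G_n-F_{Y_n}|+|G_n'-f_{Y_n}|\big)=O_{\mathbb P}(n^{-1/2}).\tag{5}$$

REMARK 1. Suppose that a property of the order statistics in $K$ has probability tending to one under i.i.d. sampling from $F_\theta$, uniformly in $|\theta|\le\delta$. Then it also has probability tending to one under (1). No continuity is asked of the property, which may involve individual spacings.

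REMARK 2. If $\beta>3/4$, then $\rho=1$, $Y_n=\bar X_n$ and $\bar X_n^2=o_{\mathbb P}(n^{-1/2})$. Hence $G_n=F(\cdot-\bar X_n)$ satisfies (5). In this range the order statistics in $K$ are contiguous to those of an i.i.d. sample from $F$ translated by an independent copy of $\bar X_n$.

The next theorem shows that no other family of distributions is more economical than (2). Let

$$N_n^*=\prod_{r=1}^\rho\sqrt n\,\sigma_n^r.$$

By an *$N$-mixture* we mean a convex combination of at most $N$ laws $Q_n(G)$. The distribution functions $G$ are arbitrary and may depend on $n$.

**THEOREM 2.** *Assume (3) and (4), and suppose that $1/(2\beta-1)$ is not an integer. Let $N_n$ be positive integers.*

(i) *If $\liminf N_n/N_n^*>0$, there are $N_n$-mixtures $M_n$ with $P_n\triangleleft M_n$.*

(ii) *If $N_n/N_n^*\to0$, then $d_{TV}(P_n,M_n)\to1$ for every sequence of $N_n$-mixtures $M_n$.*

REMARK 3. The sequence $N_n^*$ is regularly varying with index

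$$\sum_{r\ge1}\max\{1/2-r(\beta-1/2),\,0\}.$$

The index equals $1-\beta$ on $(3/4,1)$, $5/2-3\beta$ on $(2/3,3/4)$ and $9/2-6\beta$ on $(5/8,2/3)$. It tends to infinity as $\beta\downarrow1/2$. In particular, a single i.i.d. law never suffices under the assumptions of Theorem 2.

## 3. Spacings

Translation does not affect spacings, so they may resemble those of an i.i.d. sample from $F$ itself. Fix $0<p<1$, and let $k=\lceil np\rceil$ and $1\le m=m_n\le n-k$. Let $\Delta_n$ be the total variation distance between the law of

$$(X_{(k+j)}-X_{(k+j-1)})_{1\le j\le m}$$

and the law of the same vector for an i.i.d. sample from $F$. Put

$$\tau_p=(\log f)''(\xi_p),\qquad V_n=Y_{n,2}-\bar X_n^2/2.$$

By Lemma 1 below, $\log f$ is real analytic. It is not affine, so $\tau_p$ vanishes only on a discrete subset of $(0,1)$.

**THEOREM 3.** *Assume (3) and (4).*

(i) *If $\beta>3/4$ and $m=o(n)$, then $\Delta_n\to0$.*

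(ii) *If $\beta<3/4$ and $m=O(\sigma_n^{-4})$, then*

$$\Delta_n=d_{TV}\big(Z,\;Z+\sqrt m\,\tau_pV_n\big)+o(1),\tag{6}$$

*where $Z$ is standard normal and independent of $V_n$.*

(iii) *If $\beta<3/4$ and $\tau_p\ne0$, then $\Delta_n\to0$ if and only if $m\sigma_n^4\to0$, and $\Delta_n\to1$ if and only if $m\sigma_n^4\to\infty$.*

**COROLLARY 1.** *Assume (3) and (4), and let $0<p_0<p_1<1$. If $\beta>3/4$, the law of $(X_{(j+1)}-X_{(j)})_{np_0\le j\le np_1}$ is contiguous to its counterpart for an i.i.d. sample from $F$. If $\beta<3/4$, the total variation distance between the two laws tends to one.*

REMARK 4. The critical length is $\sigma_n^{-4}=n^{4\beta-2}L^{-4}(n)$. Up to slowly varying factors, this many observations occupy an interval of width $n^{4\beta-3}$. That is the width at which Lemma 17 of [14] passes from a Gaussian to a Rosenblatt limit for a single count. Theorem 3 shows that no statistic of the spacings detects the dependence earlier.

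EXAMPLE 1. A standard estimator of $1/f(\xi_p)$ is $n(X_{(k+m)}-X_{(k)})/m$. Take $m\asymp n^\gamma$ with $0<\gamma<1$. If $\beta>1/2+\gamma/4$ and $\beta\ne3/4$, the law of the estimator is within $o(1)$ in total variation of its law under independence. The same holds for every other estimator built from these $m$ spacings.

## 4. Proof of Theorem 1

### 4.1. Some useful results

Set $a_j=b_j=0$ for $j<0$ and $\gamma(k)=\sum_j|a_ja_{j+k}|$. Karamata's theorem gives $\gamma(k)=O(k^{1-2\beta}L^2(k))$ as $k\to\infty$. By orthogonality, $\|Y_{n,r}\|^2\le Cn^{-1}\sum_{k=0}^{n-1}\gamma(k)^r$. Hence $Y_n\to0$ in probability, and

$$Y_{n,r}=O_{\mathbb P}(\sigma_n^r)\ \text{ if }r(2\beta-1)<1,\qquad Y_{n,r}=o_{\mathbb P}(\sigma_n^2)\ \text{ if }r\ge3,\ \beta<3/4.\tag{7}$$

**LEMMA 1.** *The density $f$ is positive and real analytic. For every open interval $I$ there is $w=(w_1,\dots,w_\rho)$, with $w_r\in C_c^\infty(I)$, such that $\int w(F_\theta-F)\,dx=\theta$ for all $\theta$.*

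PROOF. Positivity follows from $f_\varepsilon>0$. We have $|\mathbb Ee^{it\varepsilon_0}|\le e^{-ct^2}$ for $|t|\le1$. So for any $s\in(1,1/\beta)$ and large $|t|$, the characteristic function $\varphi$ of $X_0$ satisfies

$$|\varphi(t)|\le\exp\Big(-ct^2\sum_{i:|a_it|\le1}a_i^2\Big)\le\exp(-|t|^s).$$

Thus $f$ extends to an entire function.

If a linear combination of $f,\dots,f^{(\rho-1)}$ vanishes on $I$, it vanishes on $\mathbb R$. The corresponding polynomial multiple of $\varphi$ is then zero, so the combination is trivial. These $\rho$ functions therefore define linearly independent functionals on $C_c^\infty(I)$, and $w$ exists. □

Let $\Pi_\mu$ denote the law of a Poisson process with intensity function $\mu$ on a bounded interval. We take $\mu$ to be bounded, and bounded away from zero. L. Wu [12] proved that, for positive integrable $\ell$ and with expectations under $\Pi_\mu$,

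$$\mathbb E(\ell\log\ell)-\mathbb E\ell\,\log\mathbb E\ell\le\mathbb E\int\frac{[\ell(\eta+\delta_x)-\ell(\eta)]^2}{\ell(\eta)}\,\mu(x)\,dx.\tag{8}$$

**LEMMA 2.** *Let $\eta$ be a point process whose law $P$ is absolutely continuous with respect to $\Pi_\mu$. Suppose that a random function $\Lambda\ge0$ satisfies*

$$\mathbb E\sum_{x\in\eta}\phi(x,\eta-\delta_x)=\mathbb E\int\phi(x,\eta)\Lambda(x)\,dx\tag{9}$$

*for all measurable $\phi\ge0$. Then $\mathrm{KL}(P\,|\,\Pi_\mu)\le\mathbb E\int(\Lambda-\mu)^2/\mu\,dx$.*

PROOF. Let $\ell=dP/d\Pi_\mu$ and $\lambda(x,\eta)=\mathbb E[\Lambda(x)|\eta]$. By Mecke's formula [9, Theorem 4.1], the left side of (9) equals

$$\iint\phi(x,\eta)\,\ell(\eta+\delta_x)\,\mu(x)\,dx\,\Pi_\mu(d\eta).$$

Hence $\ell(\eta+\delta_x)\mu(x)=\ell(\eta)\lambda(x,\eta)$ almost everywhere. Apply (8) to $\ell+\epsilon$. Its right side is at most $\mathbb E\int(\lambda-\mu)^2/\mu\,dx$, with the expectation taken under $P$. Let $\epsilon\downarrow0$, and use Fatou's lemma and Jensen's inequality. □

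Identity (9) is a form of the Georgii–Nguyen–Zessin formula [10]. A special case of the lemma is

$$\mathrm{KL}(\Pi_{\mu'}\,|\,\Pi_\mu)\le\int(\mu'-\mu)^2/\mu\,dx.\tag{10}$$

We shall also use that bounded relative entropy implies contiguity. This follows from the inequality $P(B)\log(1/Q(B))\le\mathrm{KL}(P|Q)+\log2$.

### 4.2. Moving one observation

Put $\psi=(\log f_\varepsilon)'$ and $\kappa=\sup|\psi'|$. Then

$$|\log f_\varepsilon(x+t)-\log f_\varepsilon(x)-t\psi(x)|\le\kappa t^2/2,\qquad\mathbb Ee^{t\psi(\varepsilon_0)}\le e^{\kappa t^2/2}.\tag{11}$$

The second inequality follows from the first and $\int f_\varepsilon(x+t)\,dx=1$. Define

$$R_i(t)=\prod_{j\ge0}\frac{f_\varepsilon(\varepsilon_{i+j}+b_jt)}{f_\varepsilon(\varepsilon_{i+j})},$$

and write $R_0=\prod_j(1+e_j)$, where $1+e_j$ is the $j$th factor.

For fixed $M$, equip $C^{\rho+2}[-M,M]$ with the submultiplicative norm $\|g\|_*=\sum_{k=0}^{\rho+2}\sup|g^{(k)}|/k!$. By (3),

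$$\|\log(1+e_j)\|_*\le\omega_j:=C|b_j|(1+|\psi(\varepsilon_j)|).$$

Thus $\|e_j\|_*\le e^{\omega_j}-1$. From (4) and (11), for every $q\ge1$,

$$\mathbb E\|e_j\|_*^q\le C_q|b_j|^q,\qquad\mathbb E\exp\Big(q\sum_j\omega_j\Big)<\infty.\tag{12}$$

In particular the product converges in $\|\cdot\|_*$, almost surely and in every $\mathcal L^q$.

Write $X=(X_1,\dots,X_n)$, and let $X^{i,x}$ be $X$ with its $i$th coordinate replaced by $x$.

**LEMMA 3.** *For nonnegative measurable $G$ and $\chi$,*

$$\mathbb EG(X)\int\chi(y)\,dy=\mathbb E\int G(X^{i,x})\,\chi(X_i)R_i(x-X_i)\,dx.\tag{13}$$

PROOF. Let $\varepsilon=(\varepsilon_j)_j$ and $\varepsilon^t=(\varepsilon_j+tb_{j-i})_j$. For measurable $H\ge0$ we have

$$\mathbb EH(\varepsilon)=\mathbb E[H(\varepsilon^t)R_i(t)].$$

If $H$ depends on finitely many coordinates, this is a change of variables, since the remaining factors are independent and have mean one. The general case follows because cylinder sets determine a measure.

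As $\sum_ja_{k-j}b_{j-i}=\mathbf 1_{k=i}$, replacing $\varepsilon$ by $\varepsilon^t$ adds $t$ to $X_i$ and changes no other $X_k$. Take $H=G(X)\chi(X_i-t)$, integrate over $t$, and substitute $x=X_i+t$. □

Taking $G$ to be a function of $X_i$ alone, and using linearity and continuity in $x$, we obtain

$$\mathbb E[\chi(X_0)R_0(x-X_0)]=f(x)\int\chi(y)\,dy,\qquad\chi\in C_c^\infty(\mathbb R).\tag{14}$$

### 4.3. The expansion

For a probability density $\chi\in C_c^\infty(\mathbb R)$ let

$$\Lambda_n(x)=\sum_{i=1}^n\chi(X_i)R_i(x-X_i).$$

The summands involve future as well as past innovations. We expand them with the Hoeffding decomposition, as in [6].

**LEMMA 4.** *For every compact interval $J$ and every $w\in C_c^\infty(\mathbb R)$,*

$$\Big\|\sup_J|\Lambda_n-nf_{Y_n}|\Big\|=O(\sqrt n),\qquad\Big\|\int w(F_n-F_{Y_n})\,dx\Big\|=O(n^{-1/2}).\tag{15}$$

PROOF. For $x\in J$ and $k\in\{0,1\}$, let $\Phi(y)=\chi(y)R_0^{(k)}(x-y)$ and $H=\Phi(X_0)$. Let $H_i$ be the time shift of $H$ by $i$. Put $\mu_r=\mathbb E\Phi^{(r)}(X_0)$ and $U_{i,0}=1$. We claim that, uniformly in $x\in J$,

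$$\Big\|\sum_{i=1}^n\Big(H_i-\sum_{r=0}^\rho\mu_rU_{i,r}\Big)\Big\|\le C\sqrt n.\tag{16}$$

For finite $S\subset\mathbb Z$, let $\nabla_S=\prod_{j\in S}(I-\mathbb E_j)$, where $\mathbb E_j$ integrates out $\varepsilon_j$. The Hoeffding component of $H$ indexed by $S$ is $H_S=\mathbb E[\nabla_SH\,|\,\varepsilon_j,j\in S]$. Set

$$c_j=|a_{-j}|+|b_j|,\qquad d_j=a_{-j}^2+|b_j|.$$

We first prove

$$\|\nabla_SH\|\le C\prod_{j\in S}c_j,\qquad |S|=\rho+1,\tag{17}$$

$$\Big\|H_S-\mu_r\prod_{j\in S}a_{-j}\varepsilon_j\Big\|\le C\sum_{j\in S}d_j\prod_{j'\in S\setminus\{j\}}c_{j'},\qquad1\le|S|=r\le\rho.\tag{18}$$

Expanding $\prod_{j\in S}(1+e_j)$ gives $\Phi=\sum_{S'\subset S}\Phi_{S'}$. Here $\Phi_{S'}$ is formed like $\Phi$, with $\prod_{j\in S'}e_j\prod_{j\notin S}(1+e_j)$ in place of $R_0$. Let $W=\exp\sum_{j\notin S}\omega_j$. The derivatives of $\Phi_{S'}$ of orders $0,\dots,\rho+1$ are bounded by $CW\prod_{j\in S'}\|e_j\|_*$.

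For $j\in S\setminus S'$, the variable $\varepsilon_j$ enters $\Phi_{S'}(X_0)$ only through $X_0$. The operator $I-\mathbb E_j$ is an orthogonal projection, and it is the average of the difference obtained on replacing $\varepsilon_j$ by an independent copy $\varepsilon_j'$. The mean value theorem, independence and (12) therefore give

$$\|\nabla_S\Phi_{S'}(X_0)\|\le\|\nabla_{S\setminus S'}\Phi_{S'}(X_0)\|\le C\prod_{j\in S'}|b_j|\prod_{j\in S\setminus S'}|a_{-j}|.$$

This proves (17). It also shows that the terms with $S'\ne\varnothing$ are within the bound in (18).

For $S'=\varnothing$, put $y_0=X_0-\sum_{j\in S}a_{-j}\varepsilon_j$. The pair $(\Phi_\varnothing,y_0)$ is independent of $(\varepsilon_j)_{j\in S}$. The $r$-fold difference of $\Phi_\varnothing(X_0)$ equals

$$\prod_{j\in S}a_{-j}(\varepsilon_j-\varepsilon_j')\Big[\Phi_\varnothing^{(r)}(y_0)+O\Big(W\sum_{j\in S}|a_{-j}|(|\varepsilon_j|+|\varepsilon_j'|)\Big)\Big].$$

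The same derivative bounds give $|\mathbb E\Phi_\varnothing^{(r)}(y_0)-\mu_r|\le C\sum_{j\in S}c_j$. Conditioning on $(\varepsilon_j)_{j\in S}$ and using $\mathbb E\varepsilon_0^4<\infty$ now proves (18).

Write $(c\star c)(h)=\sum_jc_jc_{j+h}$, and define $d\star d$ likewise. The sequence $d\star d$ is summable. Also $c\star c\in\ell^{\rho+1}$. Indeed, $\gamma\in\ell^{\rho+1}$ because $(\rho+1)(2\beta-1)>1$, and the terms involving $b$ lie in $\ell^2$ by Young's inequality.

By (17), the part of $\sum_iH_i$ of Hoeffding order greater than $\rho$ has squared norm at most

$$\sum_{|S|=\rho+1}\Big\|\nabla_S\sum_iH_i\Big\|^2\le C\sum_{i,i'=1}^n(c\star c)(i-i')^{\rho+1}\le Cn.$$

By (18), for $1\le r\le\rho$ the part of order $r$ differs from $\mu_r\sum_iU_{i,r}$ by a variable of squared norm at most

$$C\sum_{i,i'=1}^n(d\star d)(i-i')\,(c\star c)(i-i')^{r-1}\le Cn.$$

Thus (16) holds.

By Leibniz's rule and (14), all terms of $\mu_r$ containing a derivative of $\chi$ vanish, so $\mu_r=(-1)^rf^{(r+k)}(x)$. Hence (16) bounds both $\Lambda_n-nf_{Y_n}$ and its derivative in $\mathcal L^2$. The inequality $\sup_Jg^2\le C\int_J(g^2+g'^2)$ gives the first assertion.

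For the second, repeat the argument with the nonrandom function $\Phi(y)=\int_y^\infty w$ and with all $e_j=0$. In that case $n^{-1}\sum_iH_i=\int wF_n$ and $\mu_r=(-1)^r\int wF^{(r)}$. □

### 4.4. Poisson approximation

Fix $J=[l_0,u_0]$. Choose $\chi$ supported in $(u_0,\infty)$, and choose $w$ from Lemma 1 supported in $(-\infty,l_0)$. By (15),

$$\hat\theta:=\int w(F_n-F)\,dx\quad\text{satisfies}\quad\|\hat\theta-Y_n\|=O(n^{-1/2}).\tag{19}$$

Let $T$ be either a constant or an order statistic $X_{(k)}$ with $k<n$. Let $\mathcal Z$ be the list of order statistics not exceeding $T$. For $h>0$, let $\eta$ be the point process of observations in $(T,T+h]$. Choose $\delta>0$ so that $f_\theta\ge\inf_Jf/2$ on $J$ whenever $|\theta|\le\delta$, and put

$$A=\{[T,T+h]\subset J,\ |\hat\theta|\le\delta\}.$$

The event $A$ is determined by $\mathcal Z$, and so is the value of $\hat\theta$ on $A$.

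**PROPOSITION 1.** *There is a constant $C$, independent of $n$, $T$ and $h$, such that*

$$\mathbb E\Big[\mathbf 1_A\,\mathrm{KL}\big(\mathbb P(\eta\in\cdot\,|\,\mathcal Z)\ \big|\ \Pi_{nf_{\hat\theta}}\big)\Big]\le Ch,$$

*where the Poisson process is taken on $(T,T+h]$.*

PROOF. For measurable $\phi\ge0$, apply (13) to

$$G(X)=\mathbf 1_A\,\mathbf 1_{T<X_i\le T+h}\,\phi(X_i,\eta-\delta_{X_i},\mathcal Z).$$

Only samples with $X_i>u_0$ contribute to the right side of (13). For these,

$$G(X^{i,x})=\mathbf 1_A\,\mathbf 1_{T<x\le T+h}\,\phi(x,\eta,\mathcal Z),$$

where $A$, $T$, $\eta$ and $\mathcal Z$ on the right are computed from $X$. To see this, suppose that the indicators on either side are nonzero. Then both $x$ and $X_i$ exceed the level $T$ of the sample on that side. Exchanging them changes none of $T$, $\mathcal Z$ and $A$. Moreover $X_i>T+h$, so $X_i$ is not a point of $\eta$.

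Summing over $i$ gives

$$\mathbb E\Big[\mathbf 1_A\sum_{x\in\eta}\phi(x,\eta-\delta_x,\mathcal Z)\Big]=\mathbb E\Big[\mathbf 1_A\int_T^{T+h}\phi(x,\eta,\mathcal Z)\Lambda_n(x)\,dx\Big].$$

Thus (9) holds conditionally on $\mathcal Z$, almost surely on $A$.

Given $(\varepsilon_j)_{j\le0}$, the vector $X$ is an invertible affine image of $(\varepsilon_1,\dots,\varepsilon_n)$. So $X$ has a Lebesgue density, and the conditional law of $\eta$ is absolutely continuous with respect to the Poisson law. Lemma 2 now bounds the expectation in the proposition by

$$\frac{Ch}{n}\,\mathbb E\sup_J|\Lambda_n-nf_{\hat\theta}|^2.$$

This is at most $Ch$ by (15) and (19). □

### 4.5. Proof of the theorem

Take $J=[l-1,u]$, $T=l-1$ and $h=u-l+1$. Then $\mathbb P(A)\to1$. Conditionally on all variables introduced so far, let $\zeta$ be a Poisson process on $J$ with intensity $nf_{\hat\theta}$ on $A$ and $nf$ off $A$. Given $A$, the relative entropy of $(\mathcal Z,\eta)$ with respect to $(\mathcal Z,\zeta)$ is bounded, by Proposition 1. Hence

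$$\text{law of }(\mathcal Z,\eta)\ \triangleleft\ \text{law of }(\mathcal Z,\zeta).\tag{20}$$

By Doob's inequality, $\sup_{x\in J}|\zeta(T,x]-n\int_T^xf_{\hat\theta}|=O_{\mathbb P}(\sqrt n)$. By (20), the same holds for $\eta$. In view of (19), the oscillation of $F_n-F_{Y_n}$ on $J$ is $O_{\mathbb P}(n^{-1/2})$. The second bound in (15), applied to a smooth probability density supported in $J$, then gives

$$\sup_J|F_n-F_{Y_n}|=O_{\mathbb P}(n^{-1/2}).\tag{21}$$

Let $P'_{n,\omega}$ be the conditional law, given the sample and $G_n$, of the function

$$F_n(l-1)+n^{-1}\zeta(l-1,x],\qquad x\in K.$$

By (20), $P_n\triangleleft\mathbb EP'_{n,\omega}$. It remains to compare $P'_{n,\omega}$ with $Q_n(G_n)$.

Fix $\epsilon>0$. By (5), (19) and (21), there are events $E_n\subset A$, of probability at least $1-\epsilon$ for large $n$, with two properties. First, $\hat\theta\to0$ and $G_n(l)\to F(l)$ uniformly on $E_n$. Second, on $E_n$,

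$$\sup_K|G_n'-f_{\hat\theta}|+\Big|F_n(l-1)+\int_{l-1}^lf_{\hat\theta}-G_n(l)\Big|\le\frac C{\sqrt n}.\tag{22}$$

We claim that $P'_{n,\omega_n}\triangleleft Q_n(G_n(\omega_n))$ for every sequence $\omega_n\in E_n$. By (10) and (22), we may replace the intensity of $\zeta$ on $(l,u]$ by $nG_n'$. Consider the two counts, at or below $l$ and in $(l,u]$. Given these counts, the points in $(l,u]$ have the same distribution under both laws.

Under $Q_n(G_n)$ the counts are trinomial, and all three cell probabilities have positive limits. By the de Moivre–Laplace theorem, their point probabilities are at least $c_M/n$ within distance $M\sqrt n$ of their mean. Under the other law the counts are independent Poisson variables, one of them shifted. Their point probabilities are $O(1/n)$, and by (22) they lie within $O_{\mathbb P}(\sqrt n)$ of the trinomial mean. This proves the claim.

Now suppose that $\mathbb E[Q_n(G_n)(B_n)]\to0$. There are numbers $\delta_n\to0$ such that $Q_n(G_n)(B_n)\le\delta_n$ with probability tending to one. By the claim, $P'_{n,\omega}(B_n)\to0$ uniformly over those $\omega\in E_n$ for which this inequality holds. Hence $\limsup\mathbb EP'_{n,\omega}(B_n)\le\epsilon$, and $\epsilon$ was arbitrary. □

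## 5. Proof of Theorem 2

The lower bound needs an estimate for the law of $Y_n$ on very small sets, which weak convergence cannot supply. We obtain it by shifting the innovations in finitely many directions, in the spirit of the stratification method [3].

**LEMMA 5.** *Fix $q\ge1$ and let $\tilde Y_n=(Y_{n,r}/\sigma_n^r)_{1\le r\le q}$. There are $c,C>0$ such that, for all large $n$ and all Borel sets $B\subset\mathbb R^q$,*

$$\mathbb P(\tilde Y_n\in B)\le C|B|^c,$$

*where $|B|$ denotes Lebesgue measure.*

PROOF. For $t\in[0,1]^q$ let

$$z_j(t)=n^{-1/2}\sum_{s=1}^qt_s(j/n)^{s-1}\,\mathbf 1_{1\le j\le n}.$$

Let $\pi(t)$ be the value of $\tilde Y_n$ computed from the innovations $\varepsilon_j+z_j(t)$. By (11),

$$\mathbb E\,[f_\varepsilon(\varepsilon_0+z)/f_\varepsilon(\varepsilon_0)]^2\le e^{3\kappa z^2}.$$

Since $\sum_jz_j(t)^2\le q^2$, a change of variables and the Cauchy–Schwarz inequality give $\mathbb P(\tilde Y_n\in B)^2\le C\,\mathbb P(\pi(t)\in B)$. Integrating over $t$,

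$$\mathbb P(\tilde Y_n\in B)^2\le C\,\mathbb E\,\big|\{t\in[0,1]^q:\pi(t)\in B\}\big|.\tag{23}$$

The coordinate $\pi_r$ is a polynomial in $t$ of degree at most $r$. Its homogeneous part of degree $r$ is nonrandom, being $Y_{n,r}/\sigma_n^r$ computed from the $z_j(t)$ alone. If $i/n\to v\in(0,1]$, regular variation gives

$$\sigma_n^{-1}\sum_ja_jz_{i-j}(t)\to g_t(v):=\sum_{s=1}^qt_s\,\mathrm B(s,1-\beta)\,v^{s-\beta},$$

where $\mathrm B$ is the beta function. Uniformly in $i\le n$,

$$\sum_j|a_jz_{i-j}|=O(\sigma_n),\qquad\sum_ja_j^2z_{i-j}^2=O(1/n)=o(\sigma_n^2).$$

Terms with repeated indices are therefore negligible, and the part of $\pi_r$ of degree $r$ converges to $\int_0^1g_t(v)^r\,dv/r!$. The convergence is pointwise in $t$, hence coefficientwise.

Let $\mathcal J$ be the Jacobian determinant of $\pi$. Its homogeneous part of degree $q(q-1)/2$ is nonrandom, and converges to the Jacobian of the limiting map. At $t=(1,0,\dots,0)$ the latter is a nonzero multiple of the Cauchy determinant

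$$\det\Big[\frac1{r(1-\beta)+s}\Big]_{r,s=1}^q\ne0.$$

All norms on polynomials of bounded degree are equivalent. So for large $n$ we have $\sup_{[0,1]^q}|\mathcal J|\ge c$, whatever the random lower coefficients may be.

A polynomial $P$ of degree at most $d$ satisfies

$$\big|\{t\in[0,1]^q:|P(t)|\le\epsilon\}\big|\le C_{q,d}\Big(\epsilon\big/\sup_{[0,1]^q}|P|\Big)^{1/d};$$

see [1]. We use this with $P=\mathcal J$ and $d=q^2$. By Bézout's theorem, a point has at most $q!$ preimages under $\pi$ at which $\mathcal J\ne0$. The area formula now bounds the measure on the right of (23) by

$$C\epsilon^{1/q^2}+q!\,|B|/\epsilon.$$

Take $\epsilon=|B|^{1/2}$, or let $\epsilon\downarrow0$ if $|B|=0$. □

PROOF OF THEOREM 2. Here $r(2\beta-1)<1$ for every $r\le\rho$. Thus $\sqrt n\sigma_n^r\to\infty$, and $Y_{n,r}/\sigma_n^r$ is tight by (7).

(i) Let $k_r=\lfloor c\sqrt n\sigma_n^r\rfloor$, with $c$ so small that $\prod_rk_r\le N_n$ for large $n$. Form the product grid whose $r$th coordinate takes the values

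$$\sigma_n^r\tan\Big(\frac{\pi j}{k_r+1}-\frac\pi2\Big),\qquad1\le j\le k_r.$$

For each fixed $M$, the mesh of this coordinate on $[-M\sigma_n^r,M\sigma_n^r]$ is $O(n^{-1/2})$. The grid point $\theta_n$ nearest to $Y_n$ therefore satisfies $\theta_n-Y_n=O_{\mathbb P}(n^{-1/2})$. By Theorem 1, $P_n\triangleleft\mathbb EQ_n(F_{\theta_n})$, and this is an $N_n$-mixture.

(ii) Choose $w$ from Lemma 1 supported in $(l,u)$, and let $\theta^*=\int w(F_n-F)\,dx$. This statistic is a function of $(F_n(x))_{x\in K}$. Under any $Q_n(G)$ its coordinates have variance at most $C/n$, with $C$ independent of $G$.

Choose $t_n\to\infty$ with $t_n^\rho N_n/N_n^*\to0$. Let $B_n$ be the union of the cubes of half-side $t_n/\sqrt n$ centered at the means of $\theta^*$ under the components of $M_n$. Chebyshev's inequality gives $M_n(\theta^*\in B_n)\to1$.

Under (1), $\theta^*=Y_n+O_{\mathbb P}(n^{-1/2})$ by (15). So, up to an event of vanishing probability, $\theta^*\in B_n$ forces $Y_n$ into the union of the doubled cubes. After the $r$th coordinate is divided by $\sigma_n^r$, that union has volume at most $(4t_n)^\rho N_n/N_n^*\to0$. Lemma 5 gives $P_n(\theta^*\in B_n)\to0$. □

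## 6. Proof of Theorem 3

We prove (i) and (ii) together. If $\beta>3/4$, redefine $V_n$ to be zero. Let $T=X_{(k)}$, and let $J$ contain $\xi_p$ in its interior. Since $K$ was arbitrary, (21) holds on $J$. Hence $T\to\xi_p$ in probability and

$$F_{Y_n}(T)=p+O_{\mathbb P}(n^{-1/2}).$$

Let $r_n$ stand for any term that is uniformly $O_{\mathbb P}(n^{-1/2})$ when $\beta>3/4$, and uniformly $o_{\mathbb P}(\sigma_n^2)$ when $\beta<3/4$. In the second case $n^{-1/2}=o(\sigma_n^2)$. Taylor's formula, (7) and (19) give, on compact sets,

$$F_{Y_n}(x+\bar X_n)=F(x)+V_nf'(x)+r_n,\qquad f_{\hat\theta}(x+\bar X_n)=f(x)+V_nf''(x)+r_n.$$

The first relation yields

$$T-\bar X_n=\xi_p-V_nf'(\xi_p)/f(\xi_p)+r_n.$$

Substitute this in the second, and use $f''-f'^2/f=f(\log f)''$. For any $h_n\to0$ we obtain

$$f_{\hat\theta}(T+y)=f(\xi_p+y)(1+\tau_pV_n)+r_n,\qquad0\le y\le h_n.\tag{24}$$

Put $s(y)=n[F(\xi_p+y)-p]$. Define $h_n$ by $s(h_n)=2m+\sqrt n$ in case (i), and by $s(h_n)=2m+\sigma_n^{-4}$ in case (ii). In both cases $h_n\to0$ and $nh_nr_n^2=o_{\mathbb P}(1)$.

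Consider the points $X_i-T$ in $(0,h_n]$. By Proposition 1, (10), (24) and Pinsker's inequality, their law is within $o(1)$ in total variation of a mixed Poisson process with intensity

$$nf(\xi_p+y)(1+\tau_pV_n).$$

We discard the event $\{|\tau_pV_n|>1/2\}$, whose probability tends to zero.

Let $\Gamma_j$ be the partial sums of independent standard exponential variables, independent of $V_n$. With probability tending to one, $\Gamma_m/(1+\tau_pV_n)\le s(h_n)$. Consequently,

$$d_{TV}\Big(\big(s(X_{(k+j)}-T)\big)_{j\le m},\ \big(\Gamma_j/(1+\tau_pV_n)\big)_{j\le m}\Big)\to0.\tag{25}$$

For an i.i.d. sample, (25) holds with $V_n=0$. Indeed, given $T$, the $n-k$ larger observations are i.i.d., and each falls in $(T,T+h_n]$ with probability $O(h_n)$. The Poisson approximation to the binomial distribution costs $O(h_n)$ in total variation. The resulting intensity is

$$\frac{(n-k)f(T+y)}{1-F(T)}=nf(\xi_p+y)+O_{\mathbb P}(\sqrt n),$$

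and (10) applies again.

The first vector in (25) is a fixed one-to-one function of the spacings. This proves (i).

For (ii), recall that the ratios $\Gamma_j/\Gamma_m$ are independent of $\Gamma_m$. Hence

$$\Delta_n=d_{TV}\big(\log\Gamma_m,\ \log\Gamma_m-\log(1+\tau_pV_n)\big)+o(1).$$

Along subsequences on which $m$ is bounded, both sides of (6) tend to zero. If $m\to\infty$, then $\sqrt m\log(\Gamma_m/m)$ converges to $Z$ in total variation, by Stirling's formula and Scheffé's lemma. Since $\sqrt mV_n^2\to0$ in probability and $Z$ is symmetric, (6) follows.

For (iii), pass to a subsequence along which $m\sigma_n^4\to\lambda\in[0,\infty]$ and $(Y_{n,1}/\sigma_n,Y_{n,2}/\sigma_n^2)$ converges in law. By Lemma 5 the limit law is absolutely continuous. Hence $V_n/\sigma_n^2$ converges in law to a variable $V$ with no atoms. If $\lambda<\infty$, (6) gives

$$\Delta_n\to D(\lambda):=d_{TV}(Z,\ Z+\sqrt\lambda\,\tau_pV).$$

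Clearly $D(0)=0$. For $0<\lambda<\infty$ the two laws have positive densities and different characteristic functions, so $0<D(\lambda)<1$.

Finally, $\Delta_n$ is nondecreasing in $m$. If $\lambda=\infty$, then $\liminf\Delta_n\ge D(\lambda')$ for every finite $\lambda'$. Since $\mathbb P(V=0)=0$, we have $D(\lambda')\to1$ as $\lambda'\to\infty$. This proves (iii). □

PROOF OF COROLLARY 1. Let $\beta>3/4$, and choose $K$ to contain $[\xi_{p_0},\xi_{p_1}]$ in its interior. With probability tending to one, under both (1) and the translated model of Remark 2, the spacings in question are determined by $(F_n(x))_{x\in K}$. Translation leaves them unchanged, so Theorem 1 gives contiguity.

Let $\beta<3/4$. Choose $p\in(p_0,p_1)$ with $\tau_p\ne0$, and apply Theorem 3(iii) with $m=\lfloor n(p_1-p)/2\rfloor$. □
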